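# Reward Design for Stochastic Coded Federated Learning: Parity Pricing and a Tight Lower Bound for Concave Reward Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—In stochastic coded federated learning (SCFL), the server pays edge devices for uploading less noisy coded datasets. Sun et al. set these payments by a contract computed from the devices' privacy sensitivities, and found in simulations that it outperforms a Stackelberg game with proportional rewards. We determine how much can be gained by redesigning the rewards of that game. The server knows only an interval containing the sensitivities. Each device chooses only its privacy budget, and the devices play a complete-information Nash equilibrium. For $N\ge4$ devices, we construct a rule called parity pricing. Under the quartic noise penalty of Sun et al., its cost in every pure equilibrium is at most $2^{1/3}$ times the full-information optimum, up to an arbitrarily small error. For wide intervals, the optimal contract can lose a factor of $(1-o(1))N^{2/3}$. If the devices share one privacy-noise curve, parity pricing is also no worse than that contract on every instance, up to the same error. We then prove that $2^{1/3}$ is tight: as the interval widens, no deterministic, nonnegative and continuous reward rule that is concave in each device's own budget guarantees a smaller constant in all equilibria. Over all concave server utilities, the tight constant for this class is $\sqrt2$.

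## I. Introduction

Federated learning trains a model on data held by many edge devices, and slow devices can delay or bias the training. Coded federated learning [2] lets every device upload a coded dataset in advance, so that the server can stand in for the stragglers. The SCFL framework of Sun et al. [1] protects this upload with Gaussian noise. Since the devices prefer more noise and the server prefers less, the noise levels are settled by payments.

Two mechanisms are compared in [1]. In the *contract*, the server uses the list of privacy sensitivities to design a menu, and every device selects an item. In the *Stackelberg game*, adapted from [3], the server announces a total reward that is shared in proportion to the privacy budgets, and the devices play a Nash equilibrium. The contract is optimal among menus and performs better in the simulations.

However, a menu must overpay every device that could imitate a more sensitive one, and proportional sharing is only one possible reward rule. In this paper, we find the best worst-case guarantee of a concave reward rule. For devices with a common privacy-noise curve, the rule that attains it reverses the ranking of the two approaches.

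### A. Related Works

Later work on coded federated learning adapts the aggregation weights to the noise [4], and a hierarchical participation mechanism is given in [5]. Payments for privacy have been studied through truthful auctions [6] and Bayesian mechanisms [7]. Recent federated designs couple such payments with client selection [8] or data volume [9]. To our knowledge, none of these works identifies the best guarantee available when a device's only action is its privacy budget.

Our closest antecedents are in implementation theory. Well-informed agents can be led to efficient outcomes if they exchange costless messages [10], [11], [13]. In particular, Walker [12] sets each agent's share of a price by a difference of other agents' messages, and we borrow this idea. Here there are no costless messages, so one costly number must both be nearly efficient and carry information about other devices. Reichelstein and Reiter [14] bound the message dimension needed for exact Nash implementation, and Johari and Tsitsiklis [15] study the efficiency of scalar-bid mechanisms for allocating a resource. Our lower bound concerns the buyer's total cost, payments included.

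**TABLE I.** Worst-case cost relative to the optimum (quartic penalty, $N\ge4$, limit of a wide sensitivity interval).

| Mechanism | Server knows | Device behavior | Ratio |
|---|---|---|---|
| Optimal contract [1] | List of sensitivities | Self-selection | At least $N^{2/3}$ |
| Any symmetric concave rule (common curve) | Interval | Nash | $\Omega(N^{2/9})$ |
| Any deterministic concave rule | Interval | Nash | At least $2^{1/3}$ |
| Parity pricing | Interval | Nash | At most $2^{1/3}+\delta$ |
| Parity pricing, random roles | Interval | Nash | At most $1+1.04/N+\delta$ in expectation |

### B. Contributions

We work in the utility model of [1] and obtain the following results.

- We propose parity pricing for $N\ge4$ devices. In every pure equilibrium, it pays each device exactly its privacy cost. Up to an arbitrarily small error, its ratio to the optimum is at most $\sqrt2$ for every concave server utility and at most $2^{1/3}$ for the quartic penalty.
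- We prove matching lower bounds, for wide sensitivity intervals, on the worst equilibrium of every deterministic concave reward rule.
- For a common privacy-noise curve, parity pricing is no worse than the optimal contract on any instance, up to the same error. Its worst additive loss is bounded independently of $N$ and is optimal within a factor of four among deterministic concave rules.
- We show that distinct device roles are necessary. Under a power penalty and a wide interval, symmetric concave rules lose a factor polynomial in $N$.

### C. Organization

Section II describes the model, and Section III presents parity pricing. Section IV analyzes its equilibria and compares it with the contract. Section V gives the lower bounds, and Section VI concludes the paper.

### D. Notations

We write $u^+=\max\{u,0\}$, and $[u]_a^b$ for the projection of $u$ onto $[a,b]$. Boldface letters denote vectors, and $\boldsymbol\epsilon_{-i}$ is $\boldsymbol\epsilon$ without its $i$-th entry.

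## II. Incentive Model of SCFL

### A. System Model

Device $i$ uploads $c$ coded samples with noise variance $y_i=\sigma_i^2\in[0,\infty]$. As in [1], its privacy budget is $\epsilon_i=q_i(y_i)$, where

$$q_i(y)=\frac12\log_2\Big(1+\frac{c}{h_i^2+y}\Big)=\frac1{2\ln2}\int_{h_i^2}^{h_i^2+c}\frac{du}{y+u}. \tag{1}$$

We take (1) as the definition of the quantity being priced, and do not rely on the privacy or convergence theorems of [1]. The budget lies in $[0,E_i]$ with $E_i=q_i(0)$. The integral shows that $q_i$ is decreasing and convex, and that

$$q_i(y/t)\le t\,q_i(y),\qquad t\ge1. \tag{2}$$

The devices have a *common curve* if all $h_i$ are equal. In that case we drop the device index from $q_i$ and from $V_i$ below.

A device with sensitivity $\mu_i$ and reward $r_i$ has utility $r_i-\mu_i\epsilon_i$. The server has utility $\sum_i\Gamma(y_i)-\lambda\sum_ir_i$, where $\lambda>0$.

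**Assumption 1.** The function $\Gamma$ is continuous, concave, non-increasing and not constant, and is normalized so that $\Gamma(0)=0$. All $h_i$ are positive. The server observes the budgets. It knows $c$, $\{h_i\}$, $\Gamma$, $\lambda$, and numbers $0<\underline\mu<\overline\mu$ such that every $\mu_i$ lies in $[\underline\mu,\overline\mu]$.

With the convex *penalty* $L=-\Gamma/\lambda$, maximizing the server's utility means minimizing the cost

$$C=\sum_{i=1}^NL(y_i)+\sum_{i=1}^Nr_i. \tag{3}$$

We say that $L$ has *degree* $k\ge1$ if $L(y/t)\le t^{-k}L(y)$ for all $y\ge0$ and $t\ge1$. By convexity, every penalty has degree one. The *power penalty* $L(y)=y^k/\lambda$ has degree $k$. The experiments in [1] use the *quartic penalty* $\Gamma=-\sigma^4$, which is the case $k=2$.

Voluntary participation requires $r_i\ge\mu_i\epsilon_i$. Hence the cost is always at least

$$\mathrm{OPT}(\boldsymbol\mu)=\sum_{i=1}^NV_i(\mu_i),\qquad V_i(\mu)=\min_{y\ge0}\{L(y)+\mu q_i(y)\}. \tag{4}$$

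A server that knew each device's sensitivity could attain (4) by personal offers. Each $V_i$ is positive, increasing and concave on $(0,\infty)$. For a power penalty, the minimizer in (4) tends to infinity with $\mu$, and $yq_i(y)\to c/(2\ln2)$. Therefore, for a constant $K>0$ common to all devices,

$$V_i(\mu)=(K+o(1))\,\mu^{k/(k+1)},\qquad\mu\to\infty. \tag{5}$$

### B. Contracts and Reward Rules

A contract is a list of items $(\epsilon_i,r_i)$ that satisfies individual rationality and incentive compatibility:

$$r_i-\mu_i\epsilon_i\ge0,\qquad r_i-\mu_i\epsilon_i\ge r_j-\mu_i\epsilon_j\quad\text{for all }i,j. \tag{6}$$

Let $\mathrm{CON}(\boldsymbol\mu)$ be the least cost of a contract. Finding it is Problem (P1) of [1].

In a Stackelberg game, the server announces how the rewards depend on the budgets. The devices then choose their budgets simultaneously.

**Definition 1 (Concave reward rule).** A concave reward rule consists of continuous functions $r_i:\prod_j[0,E_j]\to[0,\infty)$, with $r_i$ concave in $\epsilon_i$. It may depend on everything the server knows, but not on $\boldsymbol\mu$.

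The rule is deterministic, and "equilibrium" means pure Nash equilibrium. One always exists, because the action sets are compact intervals and the utilities are continuous and concave in the player's own action [16].

**Definition 2 (Ratio and regret).** The *ratio* and the *regret* of a rule are the suprema of $C/\mathrm{OPT}(\boldsymbol\mu)$ and $C-\mathrm{OPT}(\boldsymbol\mu)$, respectively, over all $\boldsymbol\mu\in[\underline\mu,\overline\mu]^N$ and all equilibria for $\boldsymbol\mu$.

## III. Parity Pricing

### A. Marginal Value of a Budget

Call $L$ *smooth* if $L'$ is continuous and strictly increasing with $L'(0)=0$. The quartic penalty is smooth, and other penalties will be approximated by smooth ones. Define

$$\pi_i(y)=L'(y)/|q_i'(y)|.$$

This function increases continuously and strictly from $0$ to $\infty$, and the optimal noise level in (4) solves $\pi_i(y)=\mu_i$.

If device $i$ faced the unit price $\pi_i(y_i)$ and could not influence it, the server would attain the optimum. We therefore arrange for $y_i$ to be readable from the budgets of the *other* devices.

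### B. Parity Checks

Let $N\ge4$. Choose $Y\ge2$ with $\pi_i(Y-1)>\overline\mu$ for all $i$. Choose $\eta>0$ so small that

$$\omega\triangleq\eta NY\le1,\qquad 2\pi_i(\omega)<\underline\mu\quad\text{for all }i. \tag{7}$$

From the budgets, the server computes $x_i=\min\{y_i,Y\}$ and two checks,

$$\theta_A=\Big[\frac{x_1-x_2-\eta\sum_{j\ge5}x_j}{\eta^2}\Big]_{-1}^{1},\qquad\theta_B=\Big[\frac{x_3-x_4}{\eta^2}\Big]_{-1}^{1}. \tag{8}$$

When neither check equals $\pm1$, devices 1 and 2 have nearly equal values of $x_i$, and so do devices 3 and 4. The small difference $x_1-x_2$ then serves as a parity symbol for all remaining devices. Accordingly, the server forms the estimates $\hat x_1=x_2$, $\hat x_2=x_1$, $\hat x_3=x_4$, $\hat x_4=x_3$, and

$$\hat x_j=\Big[\frac{x_1-x_2}{\eta}-\sum_{m\ge5,\,m\ne j}x_m\Big]_0^Y,\qquad j\ge5.$$

### C. Rewards

Each pair's check determines how the other pair's price is split:

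$$w_1=1+\theta_B,\quad w_2=1-\theta_B,\quad w_3=1-\theta_A,\quad w_4=1+\theta_A,$$

and $w_j=1$ for $j\ge5$. The rewards are

$$r_i=P_i\,\epsilon_i,\qquad P_i=w_i\,\pi_i(\hat x_i). \tag{9}$$

The price $P_i$ is continuous, nonnegative and independent of $\epsilon_i$, so (9) is a concave reward rule. The two checks enter with opposite signs, as in matching pennies. This prevents either of them from reaching $\pm1$ in equilibrium.

## IV. Theoretical Analysis

### A. Equilibrium Analysis

The least cost of two devices that must use the same noise level is

$$V_{ij}=\min_{y\ge0}\{2L(y)+\mu_iq_i(y)+\mu_jq_j(y)\}. \tag{10}$$

**Lemma 1.** Let $L$ be smooth. In every equilibrium of (9), $r_i=\mu_i\epsilon_i$ for all $i$. The noise levels of each of the pairs $(1,2)$ and $(3,4)$ are within $\omega$ of that pair's minimizer in (10). Every other noise level is within $\omega$ of its minimizer in (4).

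*Proof.* See Appendix A. ∎

The next lemma bounds the cost of sharing a noise level. It also shows that sharing is no more expensive than paying a device not to imitate another.

**Lemma 2.**

(a) If $L$ has degree $k$, then $V_{ij}\le2^{1/(k+1)}\big(V_i(\mu_i)+V_j(\mu_j)\big)$.

(b) For $0<\mu\le\nu$ and $y,y'\in[0,\infty]$,

$$L(y)+L(y')+\mu q_i(y)+(2\nu-\mu)q_i(y')\ge2V_i\Big(\frac{\mu+\nu}2\Big).$$

*Proof.* (a) Let $y_i,y_j$ be minimizers in (4), let $t=2^{1/(k+1)}$, and put $u=\max\{y_i,y_j\}/t$. Since $2t^{-k}=t$, we have $2L(u)\le t\,(L(y_i)+L(y_j))$. By (2), $q_i(u)\le tq_i(y_i)$ and $q_j(u)\le tq_j(y_j)$. Substituting $u$ into (10) gives the claim.

(b) We may assume that $y$ and $y'$ are finite. Put $u=(y+y')/2$. Convexity gives $2L(u)\le L(y)+L(y')$ and $2q_i(u)\le q_i(y)+q_i(y')$. Moreover, (2) gives $q_i(u)\le q_i(y'/2)\le2q_i(y')$. Hence

$$(\mu+\nu)q_i(u)=2\mu q_i(u)+(\nu-\mu)q_i(u)\le\mu q_i(y)+(2\nu-\mu)q_i(y').$$

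Finally, $2L(u)+(\mu+\nu)q_i(u)\ge2V_i((\mu+\nu)/2)$ by (4). ∎

For a common curve, define

$$D=2V\Big(\frac{\underline\mu+\overline\mu}2\Big)-V(\underline\mu)-V(\overline\mu)\ge0.$$

This number does not depend on $N$. It is positive for every smooth penalty, because $V$ is then strictly concave.

**Theorem 1.** Let $N\ge4$, let $L$ have degree $k$, and let $\delta>0$. Under Assumption 1, there is a parity pricing rule such that, for every $\boldsymbol\mu$ and every equilibrium:

(a) $C\le2^{1/(k+1)}\,\mathrm{OPT}(\boldsymbol\mu)+\delta$.

(b) For a common curve, $C\le\mathrm{CON}(\boldsymbol\mu)+\delta$ and $C\le\mathrm{OPT}(\boldsymbol\mu)+2D+\delta$.

Moreover, if the device roles are assigned uniformly at random and announced, the expected cost of the worst equilibrium is at most

$$\Big(1+\frac{4(2^{1/(k+1)}-1)}N\Big)\mathrm{OPT}(\boldsymbol\mu)+\delta. \tag{11}$$

*Proof.* We first arrange that every equilibrium satisfies

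$$C\le V_{12}+V_{34}+\sum_{j\ge5}V_j(\mu_j)+\delta. \tag{12}$$

For smooth $L$, this follows from Lemma 1 and uniform continuity on $[0,Y]$, by taking $\eta$ small.

For general $L$ and $0<\gamma\le1$, build the rule from

$$L_\gamma(y)=\frac1\gamma\int_{y-\gamma}^yL(u^+)\,du+\gamma y^2.$$

This penalty is smooth, satisfies $L_\gamma(y)\ge L((y-1)^+)$, and tends to $L$ uniformly on bounded sets as $\gamma\to0$. Comparison with $y=0$ shows that its minimizers in (4) and (10) satisfy $L_\gamma(y)\le\overline\mu\max_iE_i$. These minimizers, and those for $L$, thus lie in a bounded set independent of $\gamma$ and $\boldsymbol\mu$. For small $\gamma$, the minimizers for $L_\gamma$ are therefore within $\delta/2$ of optimal for $L$ in total. Taking $\eta$ small again gives (12).

Part (a) follows from (12) and Lemma 2(a). Only devices 1 to 4 incur the factor $2^{1/(k+1)}$. A given device takes one of these roles with probability $4/N$, which proves (11).

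For part (b), a common curve gives $V_{ij}=2V((\mu_i+\mu_j)/2)$. Take any contract and a pair with $\mu_i\le\mu_j$. By (6),

$$r_i+r_j\ge2r_j+\mu_i(\epsilon_i-\epsilon_j)\ge\mu_i\epsilon_i+(2\mu_j-\mu_i)\epsilon_j. \tag{13}$$

By Lemma 2(b), the contract's cost on this pair is at least $V_{ij}$. Its cost on any other device $m$ is at least $V(\mu_m)$. Thus (12) gives $C\le\mathrm{CON}+\delta$.

Finally, concavity implies that $2V((\mu_i+\mu_j)/2)-V(\mu_i)-V(\mu_j)$ can only increase when $[\mu_i,\mu_j]$ is enlarged. Each pair therefore exceeds its optimum by at most $D$. ∎

Since $\mathrm{OPT}\ge\sum_iV_i(\underline\mu)>0$, the additive error can also be made an arbitrarily small relative error.

**Remark 1 (Strict best responses).** Under (9), the devices are indifferent in equilibrium. Adding $\tau\epsilon_i(2E_i-\epsilon_i)$ to $r_i$ makes every best response unique, even against mixed strategies, so that all Nash equilibria are pure. As $\tau\to0$, every limit of sensitivities and equilibria is an equilibrium of (9). There all budgets are positive, so the cost is continuous. By compactness, the bounds of Theorem 1 hold for small $\tau$ with $2\delta$ in place of $\delta$.

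### B. Comparison with the Contract

**Proposition 1.**

(a) For a power penalty and $\boldsymbol\mu=(\underline\mu,\dots,\underline\mu,\overline\mu)$, we have $\mathrm{CON}/\mathrm{OPT}\ge N^{k/(k+1)}-o(1)$ as $\overline\mu\to\infty$ with the other parameters fixed.

(b) For a common curve, some $\boldsymbol\mu$ has $\mathrm{CON}-\mathrm{OPT}\ge\lfloor N/2\rfloor D$.

*Proof.* (a) By (6), every reward is at least $(\overline\mu-\underline\mu)\epsilon_N$. Hence $\mathrm{CON}\ge V_N(N(\overline\mu-\underline\mu))$, and (5) applies.

(b) Form $\lfloor N/2\rfloor$ pairs with sensitivities $\underline\mu$ and $\overline\mu$, and apply (13) and Lemma 2(b) to each. ∎

**Remark 2 (Equal total reward).** The comparison in [1] is made at equal total reward. For a common curve, Theorem 1(b) covers this comparison too. Any contract that pays no more than parity pricing has a total noise penalty at least as large, up to $\delta$.

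For the quartic penalty and the $N=20$ devices of [1], the contract's ratio exceeds $7.3$ on wide intervals. Parity pricing guarantees $1.26$ on every interval, and $1.06$ in expectation with random roles.

## V. Lower Bounds for Reward Rules

### A. Arbitrary Concave Rules

Parity pricing loses efficiency because two devices with different sensitivities share a noise level. We now show that every concave rule has a loss of this kind, with the sharing taking place across two instances.

**Lemma 3.** Let $N\ge2$. For every concave reward rule, there are sensitivity vectors $\boldsymbol\mu,\boldsymbol\mu'\in[\underline\mu,\overline\mu]^N$ with respective equilibria $\boldsymbol\epsilon,\boldsymbol\epsilon'$ such that:

1. $\epsilon_j=\epsilon_j'$ for all $j\ge2$;
2. $\mu_1'=\underline\mu$, and $\min\{\mu_j,\mu_j'\}=\underline\mu$ for all $j\ge2$;
3. some entry of $\boldsymbol\mu$ or $\boldsymbol\mu'$ equals $\overline\mu$.

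*Proof.* See Appendix B. ∎

**Theorem 2.** Let $N\ge2$. Under Assumption 1, every concave reward rule satisfies the following.

(a) For a power penalty with $k\ge1$, its ratio is at least $2^{1/(k+1)}-o(1)$ as $\overline\mu\to\infty$ with the other parameters fixed. The $o(1)$ term does not depend on the rule.

(b) For a common curve and any penalty, its regret is at least $D/2$.

*Proof.* Let $C$ and $C'$ be the costs of the two equilibria in Lemma 3, and let $\nu_i=\max\{\mu_i,\mu_i'\}$. A device can always choose the zero budget, so its equilibrium reward covers its privacy cost. Hence each device $j\ge2$ contributes to $C+C'$ at least

$$2L(y_j)+(\nu_j+\underline\mu)\epsilon_j\ge2V_j\Big(\frac{\nu_j+\underline\mu}2\Big).$$

Device 1 faces the same budgets of the others in both equilibria. We have $r_1(\boldsymbol\epsilon)\ge\nu_1\epsilon_1$. In the second equilibrium it could deviate to $\epsilon_1$, so

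$$r_1(\boldsymbol\epsilon')\ge r_1(\boldsymbol\epsilon)+\underline\mu(\epsilon_1'-\epsilon_1).$$

Its two rewards thus total at least $\underline\mu\epsilon_1'+(2\nu_1-\underline\mu)\epsilon_1$. Applying Lemma 2(b) to this device, we obtain

$$C+C'\ge\sum_{i=1}^N2V_i\Big(\frac{\nu_i+\underline\mu}2\Big). \tag{14}$$

On the other hand,

$$\mathrm{OPT}(\boldsymbol\mu)+\mathrm{OPT}(\boldsymbol\mu')=\sum_{i=1}^N\big(V_i(\nu_i)+V_i(\underline\mu)\big). \tag{15}$$

For part (b), subtract (15) from (14). Every term is nonnegative by concavity, and a term with $\nu_i=\overline\mu$ equals $D$. One of the two instances therefore has excess cost at least $D/2$.

For part (a), put $\alpha=k/(k+1)$ and $S=\sum_i\nu_i^\alpha\ge\overline\mu^{\,\alpha}$. By (5), $V_i(\nu)=K\nu^\alpha+o(\overline\mu^{\,\alpha})$ uniformly for $\nu\le\overline\mu$. The right-hand sides of (14) and (15) are thus $(2^{1-\alpha}+o(1))KS$ and $(1+o(1))KS$. The ratio of the rule is at least their quotient. ∎

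Combining Theorems 1 and 2 gives the main conclusion.

**Corollary 1.** Let $N\ge4$ and let Assumption 1 hold. Among concave reward rules:

- For a power penalty, the infimum of the ratio tends to $2^{1/(k+1)}$ as $\overline\mu\to\infty$. For the quartic penalty this limit is $2^{1/3}$.
- The smallest constant that bounds this infimum for all penalties and intervals is $\sqrt2$.
- For a common curve, the infimum of the regret lies in $[D/2,\,2D]$.

**Remark 3 (Role of the assumptions).** Theorem 2 needs the budget to be the only action. Suppose that, in the style of [11], [13], device 1 also announces $\sum_{j\ge2}x_j$ and device 2 announces $x_1$, with quadratic fines for errors. Every $x_i$ can then be read exactly from the other devices in equilibrium. For smooth $L$, the prices $\pi_i(\hat x_i)$ attain the optimum by Steps 2 and 3 of Appendix A.

Conversely, Nash equilibrium cannot be replaced by dominant strategies. Consider a deterministic, truthful and individually rational mechanism under a power penalty, with all other devices at $\underline\mu$. A bounded ratio forces the budget $\epsilon$ bought from a device reporting $\overline\mu$ to satisfy $\overline\mu\epsilon\to\infty$ as $\overline\mu\to\infty$. The same device must receive at least $(\overline\mu-\underline\mu)\epsilon$ when it reports $\underline\mu$, although the optimum is then constant. Hence the ratio is unbounded.

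### B. Symmetric Rules

Both mechanisms in [1] offer all devices the same terms. Call a rule *symmetric* if permuting the budgets permutes the rewards accordingly.

**Theorem 3.** Consider a common curve and a power penalty with $k\ge1$. There is a constant $c_k>0$, depending only on $k$, with the following property. For each $N\ge2$ and all sufficiently large $\overline\mu$, every symmetric concave reward rule has ratio at least $c_kN^{k/(k+1)^2}$.

*Proof.* See Appendix C. ∎

For the quartic penalty, the exponent is $2/9$. Thus no symmetric concave replacement for proportional sharing has a constant ratio.

## VI. Conclusions

We determined the limit of concave Stackelberg reward rules in the incentive model of SCFL. For at least four devices and wide sensitivity intervals, the best deterministic worst-equilibrium ratio is $2^{1/3}$ for the quartic penalty and $\sqrt2$ over all penalties. Parity pricing approaches these values while knowing only the interval. For a common curve, it is also at least as good as the optimal contract on every instance, up to an arbitrarily small error.

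**Limitations and future works.** Like the Stackelberg baseline in [1], our results assume complete-information Nash play, which the contract does not require. Parity pricing also needs budgets to be observed precisely. We do not prove that learning dynamics reach its equilibria or that it resists collusion. The exact ratio for $N=2,3$, the best randomized guarantee, and the best exponent for symmetric rules remain open.

## Appendix A: Proof of Lemma 1

Device $i$ has utility $(P_i-\mu_i)\epsilon_i$ and cannot change $P_i$. In equilibrium, therefore,

$$P_i>\mu_i\ \Rightarrow\ x_i=0,\qquad P_i<\mu_i\ \Rightarrow\ x_i=Y. \tag{16}$$

*Step 1: Neither check equals $\pm1$.* Suppose $\theta_B=1$. Then $P_2=0$, so $x_2=Y$. It follows that $P_1=2\pi_1(Y)>\overline\mu$, so $x_1=0$ and $\theta_A=-1$.

If $\theta_B=-1$, the same reasoning gives $x_1=Y$ and $x_2=0$. The numerator of $\theta_A$ is then at least $Y-\omega\ge1\ge\eta^2$, so $\theta_A=1$. Thus

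$$|\theta_B|=1\ \Rightarrow\ \theta_A=-\theta_B.$$

For the other pair, $\theta_A=1$ gives $(x_3,x_4)=(Y,0)$, and $\theta_A=-1$ gives $(x_3,x_4)=(0,Y)$. Thus

$$|\theta_A|=1\ \Rightarrow\ \theta_B=\theta_A.$$

If either check equalled $\pm1$, both implications would apply and contradict each other. Hence $|\theta_A|,|\theta_B|<1$.

By (8), $|x_1-x_2|\le\eta(N-4)Y+\eta^2$, $|x_3-x_4|\le\eta^2$, and $|\hat x_j-x_j|\le\eta$ for $j\ge5$. In all cases,

$$|\hat x_i-x_i|\le\omega. \tag{17}$$

*Step 2: Prices equal sensitivities.* If $x_i=0$, then (7) and (17) give $P_i\le2\pi_i(\omega)<\underline\mu$, contradicting (16). Hence every $x_i$ is positive, and (16) yields $P_i\le\mu_i\le\overline\mu$ for all $i$.

Suppose $x_i=Y$. If $i\ge5$, then $P_i\ge\pi_i(Y-1)>\overline\mu$, which is impossible. If $i\le4$, both estimates in its pair are at least $Y-1$. One member of the pair has weight at least one, and so has a price above $\overline\mu$, which is again impossible.

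Therefore $0<x_i<Y$. It follows that $x_i=y_i$ and, by (16), that $P_i=\mu_i$.

*Step 3: Noise levels are nearly optimal.* For $j\ge5$, we have $\pi_j(\hat x_j)=\mu_j$. Thus $\hat x_j$ is the minimizer in (4), and (17) applies.

For either pair $(i,j)$, the weights sum to two, so

$$\frac{\mu_i}{\pi_i(y_j)}+\frac{\mu_j}{\pi_j(y_i)}=2.$$

The function $\varphi(y)=\mu_i/\pi_i(y)+\mu_j/\pi_j(y)$ is continuous and strictly decreasing. Hence it equals two at a point between $y_i$ and $y_j$. The derivative of the objective in (10) is $L'(y)(2-\varphi(y))$, so this point is the minimizer. Since $|y_i-y_j|\le\omega$, the proof is complete. ∎

## Appendix B: Proof of Lemma 3

Fix $\tau\in(0,1)$ and subtract $\tau\epsilon_i^2$ from the utility of each device $i$. By strict concavity, the best response $b_i(\mu_i,\boldsymbol\epsilon_{-i})$ is unique, and hence continuous in all its arguments. Adding the optimality inequalities for two sensitivities shows that it is non-increasing in $\mu_i$.

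Consider the variables

$$\mathbf s=(s_2,\dots,s_N)\in\prod_{j\ge2}[0,E_j],\qquad(z_2,\dots,z_N)\in[-1,1]^{N-1}.$$

Put

$$z_1=\min\Big\{1,\ \frac{1-\max_{j\ge2}|z_j|}{\tau}\Big\},$$

and, for every $i$, put

$$\mu_i=\underline\mu+(\overline\mu-\underline\mu)z_i^+,\qquad\mu_i'=\underline\mu+(\overline\mu-\underline\mu)(-z_i)^+.$$

Let $a=b_1(\mu_1,\mathbf s)$ and $a'=b_1(\mu_1',\mathbf s)$. For $j\ge2$, let

$$u_j=b_j\big(\mu_j,(a,\mathbf s_{-j})\big),\qquad u_j'=b_j\big(\mu_j',(a',\mathbf s_{-j})\big).$$

The map

$$(s_j,z_j)_{j\ge2}\ \mapsto\ \big(u_j,\ [z_j+u_j-u_j']_{-1}^1\big)_{j\ge2}$$

is continuous and sends a compact box into itself. By Brouwer's theorem, it has a fixed point.

We claim that $u_j=u_j'$ for every $j\ge2$ at this point. If $u_j>u_j'$, the fixed-point equation forces $z_j=1$. Then $z_1=0$, so $\mu_1=\mu_1'$ and $a=a'$. Device $j$ thus faces the same budgets in both responses, while $\mu_j>\mu_j'$. Monotonicity gives $u_j\le u_j'$, a contradiction. If $u_j<u_j'$, then $z_j=-1$, and the same argument applies with the inequalities reversed.

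Consequently $s_j=u_j=u_j'$ for all $j\ge2$. The profiles $(a,\mathbf s)$ and $(a',\mathbf s)$ are therefore equilibria of the perturbed game for $\boldsymbol\mu$ and $\boldsymbol\mu'$. Properties 1 and 2 hold by construction, and $\max_{i\ge1}|z_i|\ge1-\tau$.

Now let $\tau\to0$ along a subsequence on which the sensitivities and budgets converge. The rewards are continuous, so the equilibrium inequalities pass to the limit. The limit has all three properties. ∎

## Appendix C: Proof of Theorem 3

Fix $N$ and let $\overline\mu\to\infty$. Let $\beta\ge1$ be the ratio of a symmetric rule. We may assume $\beta\le N$, which makes all estimates below uniform over rules. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $k$.

Write $\ell(\epsilon)=L(q^{-1}(\epsilon))$ and $E=q(0)$. As $\epsilon\to0$, we have $\ell(\epsilon)\sim A\epsilon^{-k}$ for some $A>0$. Minimizing $A\epsilon^{-k}+\nu\epsilon$ then shows that

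$$V(\nu)^{k+1}\asymp(\nu\epsilon)^k\,\ell(\epsilon)\qquad\text{for large }\nu\text{ and small }\epsilon>0. \tag{18}$$

*Step 1: An instance with one sensitive device.* Let $\mu=\sqrt{\overline\mu}$ and $v=V(\mu)$. Choose $\mu_0$ with $(N-1)V(\mu_0)=v$. Both $\mu$ and $\mu_0$ tend to infinity and eventually lie in the interval.

The instance $(\mu,\mu_0,\dots,\mu_0)$ has an equilibrium $(a,s,\dots,s)$. This follows from symmetry and Kakutani's fixed-point theorem, applied to the best responses of devices 1 and 2. Its cost is at most $2\beta v$, so

$$\ell(a)\le2\beta v,\qquad\ell(s)\le\frac{2\beta v}{N-1}. \tag{19}$$

In particular, $a,s>0$. Rewards cover privacy costs, so $a\le2\beta V(\mu)/\mu$ and $s\le2\beta V(\mu_0)/\mu_0$. Hence $a,s\to0$.

*Step 2: The profile $(s,\dots,s)$ is an equilibrium of another instance.* Let $r(u)$ be the reward for budget $u$ when all other devices choose $s$. Let $\nu$ be a supergradient of $r$ at $s$.

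Suppose that all devices have sensitivity $t$. If $t\ge\nu$, there is a symmetric equilibrium with common budget in $[0,s]$. To see this, take a symmetric equilibrium of the game restricted to $[0,s]$, which exists by Kakutani's theorem. If its budget is below $s$, concavity makes it an unrestricted equilibrium. If its budget equals $s$, then $t\ge\nu$ rules out a profitable increase. In the same way, $t\le\nu$ gives a symmetric equilibrium in $[s,E]$.

For fixed $t\ge\underline\mu$, the first case would imply $\ell(s)\le\beta V(t)$, which fails as $s\to0$. Hence $\nu\to\infty$.

For $t=\overline\mu$, the second case would imply $\overline\mu s\le\beta V(\overline\mu)$. By (18) and (19), this gives $V(\overline\mu)\lesssim\beta^{k+1}v$, which fails because $V(\overline\mu)/v\to\infty$.

Thus $\nu$ eventually lies in the interval, and $(s,\dots,s)$ is an equilibrium for the common sensitivity $\nu$.

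*Step 3: Comparing the two instances.* The guarantee for the second instance gives $\nu s\le r(s)\le\beta V(\nu)$. By (18) and (19),

$$V(\nu)\lesssim\beta^k\ell(s)\lesssim\beta^{k+1}v/N. \tag{20}$$

The budget $a$ maximizes $r(u)-\mu u$. If $a>s$, concavity gives $\mu\le\nu$, and (20) yields $\beta^{k+1}\gtrsim N$.

If $a\le s$, then $\nu>0$ gives $r(a)\le r(s)$. Therefore

$$v\beta^{-1/k}\lesssim\mu a\le r(a)\le r(s)\lesssim\beta^{k+2}v/N,$$

where the first inequality follows from (18) and (19).

In both cases $\beta^{k+2+1/k}\gtrsim N$. Since $k+2+1/k=(k+1)^2/k$, the theorem follows. ∎
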